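\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sb}{\mathcal{S}}
\newcommand{\Ind}{\underline{N}}
\newcommand{\CL}{\mathrm{cl}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\img}{\mathrm{Im}\,}
\newcommand{\tr}{\mathrm{tr}\,}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}

\title{\bf Fibonacci exponents for the robustness of iterative approximate eigenvector assignment in single-input switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
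This paper quantifies the robustness of the Haimovich--Braslavsky feedback design algorithm for single-input discrete-time switched systems. The algorithm is known to succeed near any controllable nominal system that feedback can make stable and simultaneously triangular. Let $n$ be the state dimension, $\gamma$ the nominal stability margin, $\delta$ the distance from the data to the nominal system, and $f_k$ the Fibonacci numbers. Set the algorithm's stability tolerance to $\gamma/2$ and take its other tolerance small enough. We show that the algorithm runs to completion if $\delta\le c\gamma^{f_n}$, that its closed loop is then within $C\delta^{1/f_{n-1}}$ of triangular form, and that a common quadratic Lyapunov function exists if $\delta\le c\gamma^{3f_{n-1}}$. The constants are uniform over compact sets of controllable nominal systems. For $n\ge4$ and at least three subsystems, we construct examples showing that none of the three exponents in these uniform bounds can be improved. The example for the last exponent makes unfavourable choices at the two final iterations, where the algorithm leaves the choice free.
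\end{abstract}

\section{Introduction}

Our object of study is the single-input discrete-time switching system (DTSS)
\[
 x_{k+1}=A_{i(k)}x_k+B_{i(k)}u_k,\qquad i(k)\in\Ind:=\{1,\dots,N\},
\]
with $n$ states, under mode-dependent feedback $u_k=K_{i(k)}x_k$. If the matrices $A_i^\CL=A_i+B_iK_i$ are stable and upper triangular in a common basis, they share a common quadratic Lyapunov function (CQLF), and no switching signal can destabilise the loop \cite{Lib,MMK}.

Haimovich, Braslavsky and Felicioni \cite{HBF} showed that such gains, whenever they exist, can be found by repeatedly assigning a common eigenvector and removing it. Exact common eigenvectors usually disappear when the data are perturbed. Haimovich and Braslavsky \cite{HB} therefore proposed to assign, at each iteration, the best \emph{approximate} common eigenvector. Their main theorem \cite[Theorem~3]{HB} states that the resulting algorithm stabilises all data in some neighbourhood of a controllable system for which the exact problem is solvable. The proof is by continuity and gives no size for the neighbourhood. This leads to the following question.

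\begin{problem}\label{prb}
In terms of the nominal stability margin, how large a perturbation does the algorithm of \cite{HB} tolerate? How close to triangular is the closed loop that it returns?
\end{problem}

Later work on this design method has taken other directions. The papers \cite{HB13,H16} give conditions under which exact triangularisation is generic for systems with many inputs. A full set of common eigenvectors is assigned exactly in \cite{Hon}, and approximately, from data, in \cite{Ger}. For matrices without inputs, Colombo and Vlassis \cite{CV} give first-order perturbation bounds for joint triangularisers near a jointly diagonalisable family with separated joint eigenvalues. Li, Lu and Yu \cite{LLY} analyse a vector-by-vector method for almost commuting symmetric matrices. It is also known that sequential reduction can miss a nearby structure: Edelman and Ma \cite{EM} explain such failures for the staircase algorithm, which seeks the Jordan or Kronecker structure of one matrix or pencil. None of these results answers Problem~\ref{prb}, for which we know of no published bound beyond the qualitative theorem of \cite{HB}.

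The contribution of the present paper is to find the exact worst-case exponents in Problem~\ref{prb}, over compact sets of controllable nominal systems, for $n\ge4$ and $N\ge3$. Let $\gamma$ be the nominal margin and $\delta$ the size of the perturbation, and set the algorithm's tolerances as in the abstract. Completion of every run is guaranteed within a radius of order $\gamma^{f_n}$, and stabilisation by every run within a radius of order $\gamma^{3f_{n-1}}$. The departure from triangular form is of order $\delta^{1/f_{n-1}}$. With ten states these orders are $\gamma^{55}$, $\gamma^{102}$ and $\delta^{1/34}$. For $n\ge5$, the data on which we show failure already admit a CQLF in open loop, so the loss is caused by the algorithm.

Section~\ref{sec:design} recalls the algorithm and proves a feasibility lemma. Section~\ref{sec:main} states the guarantees and their sharpness. Section~\ref{sec:ex} constructs the extremal systems, and Section~\ref{sec:con} concludes. The longer proofs are collected in the Appendix.

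\paragraph*{Notation}
The Fibonacci numbers are $f_1=f_2=1$, $f_{k+2}=f_{k+1}+f_k$. We write $\|\cdot\|$ for the Euclidean norm and the norm it induces, $\dist$ for Euclidean distance, $\rho$ for spectral radius, $\img B$ for the range of $B$, $M^*$ for the adjoint of $M$, and $e_j$ for the standard basis vectors. A \emph{system} is a family $\Z=\{(A_i,B_i):i\in\Ind\}$ with $A_i\in\C^{n\times n}$ and $B_i\in\C^n$. It is \emph{controllable} if each of its pairs is. We put $\|\Z-\hat\Z\|=\max_i\max\{\|A_i-\hat A_i\|,\|B_i-\hat B_i\|\}$.

\section{Feedback Control Design}\label{sec:design}

\subsection{The algorithm}

At iteration $\ell$, the algorithm of \cite{HB} holds a system $\Z^\ell=\{(A_i^\ell,B_i^\ell)\}$ with $n-\ell+1$ states. For a unit vector $v$ outside every $\img B_i^\ell$, let $P=I-vv^*$ and
\[
 M_i(v)=-\frac{(PB_i^\ell)^*A_i^\ell}{\|PB_i^\ell\|^2},\qquad
 J(v)=\sum_{i}\big\|P\big(A_i^\ell+B_i^\ell M_i(v)\big)v\big\|^2 .
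\]
The gain $M_i(v)$ solves a least-squares problem, and $J(v)=\sum_i\dist(A_i^\ell v,\mathrm{span}\{v,B_i^\ell\})^2$. Given tolerances $\epsilon_c,\epsilon_d>0$, the feasible set $\Sb$ consists of the unit vectors with
\[
 \dist(v,\img B_i^\ell)\ge\epsilon_d,\qquad
 \big\|\big(A_i^\ell+B_i^\ell M_i(v)\big)v\big\|\le1-\epsilon_c,\qquad i\in\Ind .
\]
We allow $J$ to be minimised only up to a fixed factor $L\ge1$. The algorithm of \cite{HB} is the case $L=1$.

\begin{alg}\label{alg}
Start from $\Z^1=\Z$, $Q_1=I$ and $K_i^0=0$. For $\ell=1,\dots,n-1$:
\begin{enumerate}
\item If $\Sb=\emptyset$, terminate unsuccessfully. Otherwise choose $v^\ell\in\Sb$ with $J(v^\ell)\le L\min_{\Sb}J$, and put $F_i^\ell=M_i(v^\ell)$ and $r_\ell=J(v^\ell)^{1/2}$.
\item Choose $U_{\ell+1}$ so that $[v^\ell\,|\,U_{\ell+1}]$ is unitary, and put
\begin{align*}
 A_i^{\ell+1}&=U_{\ell+1}^*(A_i^\ell+B_i^\ell F_i^\ell)U_{\ell+1},&
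 B_i^{\ell+1}&=U_{\ell+1}^*B_i^\ell,\\
 K_i^\ell&=K_i^{\ell-1}+F_i^\ell Q_\ell^*,&
 Q_{\ell+1}&=Q_\ell U_{\ell+1}.
\end{align*}
\end{enumerate}
At iteration $n$, choose scalars $F_i^n$ with $|A_i^n+B_i^nF_i^n|\le1-\epsilon_c$. Return $K_i=K_i^{n-1}+F_i^nQ_n^*$ and the unitary matrix $U=[Q_1v^1|\cdots|Q_{n-1}v^{n-1}|Q_n]$.
\end{alg}

A \emph{run} is an execution with any admissible choices. We work over $\C$, as the pseudocode in \cite{HB} does, and a CQLF is a Hermitian form. The variant with real gains that is mentioned but not specified in \cite{HB} is not considered.

\begin{rem}\label{rem:form}
After $\ell-1$ iterations, let $V=[Q_1v^1|\cdots|Q_{\ell-1}v^{\ell-1}|Q_\ell]$ and $H_i=V^*(A_i+B_iK_i^{\ell-1})V$. Deleting the first $\ell-1$ states of $(H_i,V^*B_i)$ gives $(A_i^\ell,B_i^\ell)$. For $m<\ell$, deleting the first $m-1$ states gives $\Z^m$, up to feedback and a unitary change of basis. Each feedback term vanishes on the earlier columns of $V$. Hence the $m$-th diagonal entry of $H_i$ has modulus at most $1-\epsilon_c$, and the squared moduli of the entries below it, summed over $i$, add up to $r_m^2$.
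\end{rem}

At iteration $n-1$ the cost vanishes identically, so every feasible vector is a minimiser. By Remark~\ref{rem:form}, the strictly lower triangular parts of the matrices $U^*A_i^\CL U$ have joint Frobenius norm
\[
 \Delta:=(r_1^2+\dots+r_{n-2}^2)^{1/2}.
\]
This is our measure of departure from triangular form.

\subsection{Approximate eigenvectors and feasibility}

The following definition is equivalent to the one in \cite{HB}, where the acronym stands for ``solvable Lie algebra with stability by feedback''.

\begin{defn}
Let $0<\gamma\le1$. A system $\hat\Z$ is \emph{$\gamma$-SLASF} if there are gains $\hat K_i$ for which the matrices $\hat A_i+\hat B_i\hat K_i$ are simultaneously triangularisable and have spectral radius at most $1-\gamma$.
\end{defn}

Fix a compact set $\K$ of controllable systems with $n$ states and $N$ subsystems. For $\hat\Z\in\K$, let $q_i$ be the last row of $[\hat B_i|\hat A_i\hat B_i|\cdots|\hat A_i^{n-1}\hat B_i]^{-1}$, as in Ackermann's formula, and define
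\[
 \epsilon_d^\star=\tfrac12\min_{\hat\Z\in\K,\ i\in\Ind}\big(\|\hat B_i\|\,\|q_i\|\,(1+\|\hat A_i\|)^{n-1}\big)^{-1}>0 .
\]
Throughout, the algorithm is applied to $\Z$, and
\begin{equation}\label{eq:stand}
 \hat\Z\in\K\text{ is $\gamma$-SLASF},\qquad \delta=\|\Z-\hat\Z\|,\qquad
 0<\epsilon_c\le\gamma/2,\qquad 0<\epsilon_d\le\epsilon_d^\star .
\end{equation}

To obtain uniform constants, we argue with sequences of instances of \eqref{eq:stand}, each with a run. Only $\K$ and $L$ stay fixed, and the sequence index is suppressed. The symbols $O$ and $o$ refer to this index, $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Statements about such sequences are meant for all large indices.

\begin{defn}
A \emph{candidate} at iteration $\ell$ is a triple $(x,u,\lambda)\in\C^{n-\ell+1}\times\C^N\times\C^N$. Its \emph{errors} are the vectors $\xi_i=(A_i^\ell-\lambda_iI)x+B_i^\ell u_i$. A sequence of candidates is \emph{safe} if $|\lambda_i|\le1-\gamma+o(\gamma)$ for all $i$.
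\end{defn}

The chosen vector $v^\ell$, with $u_i=F_i^\ell v^\ell$ and $\lambda_i=(v^\ell)^*(A_i^\ell+B_i^\ell F_i^\ell)v^\ell$, is a candidate with $|\lambda_i|<1$ and $\|\xi_i\|\le r_\ell$. The next lemma shows that, in turn, any good safe candidate bounds $r_\ell$.

\begin{lemma}\label{lem:feas}
Suppose that $\delta\to0$, $\ell\le n$, and every iteration $m<\ell$ is completed with $r_m\to0$.
\begin{enumerate}[i)]
\item The matrices $A_i^\ell$, $K_i^{\ell-1}$ and $F_i^m$, $m<\ell$, are bounded, and $\|B_i^\ell\|\asymp1$.
\item Let $\ell<n$, and let a safe candidate at iteration $\ell$ have $\|x\|\asymp1$ and $\|\xi_i\|\le\varepsilon=o(\gamma)$. Then $x/\|x\|\in\Sb$, iteration $\ell$ is completed, and $r_\ell\lesssim\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part i) is clear for $\ell=1$. Assume it for some $\ell<n$. We first show that every candidate with $\|x\|=1$, $|\lambda_i|\le1$ and errors $o(1)$ satisfies
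\begin{equation}\label{eq:angle}
 \liminf\dist(x,\img B_i^\ell)\ge2\epsilon_d^\star .
\end{equation}
By i), $u$ is bounded. Pass to a subsequence along which the lower limit is attained and all quantities converge. In the limit, $\Z\in\K$, and the span $W$ of $Q_1v^1,\dots,Q_{\ell-1}v^{\ell-1},Q_\ell x$ is invariant under $A_i+B_iK$, where $K=K_i^{\ell-1}+u_i(Q_\ell x)^*$. The eigenvalues on $W$ lie in the closed unit disc and $\dim W\le n-1$. Hence $\chi(A_i+B_iK)W=0$ for a monic polynomial $\chi$ of degree $n-1$ with all roots in that disc.

Since $q_iA_i^kB_i$ equals $0$ for $k\le n-2$ and $1$ for $k=n-1$, we have $q_i\chi(A_i+B_iK)=q_i\chi(A_i)$. This row vector vanishes on $W$, equals $1$ on $B_i$, and has norm at most $\|q_i\|(1+\|A_i\|)^{n-1}$. Therefore
\[
 2\epsilon_d^\star\|B_i\|\le\dist(B_i,W)=\|B_i^\ell\|\,\dist(x,\img B_i^\ell).
\]
As $\|B_i^\ell\|\le\|B_i\|$, this proves \eqref{eq:angle}.

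If $r_\ell\to0$, then \eqref{eq:angle} applies to $v^\ell$. It gives $\|B_i^{\ell+1}\|\asymp1$ and $\|F_i^\ell\|\le\|A_i^\ell\|/\|B_i^{\ell+1}\|=O(1)$, so i) holds for $\ell+1$.

For ii), normalise the candidate so that $\|x\|=1$. By \eqref{eq:angle}, the first constraint defining $\Sb$ holds, and $M_i(x)x=u_i+O(\varepsilon)$. Thus $(A_i^\ell+B_i^\ell M_i(x))x=\lambda_ix+O(\varepsilon)$ has norm at most $1-\gamma+o(\gamma)\le1-\epsilon_c$. Hence $x\in\Sb$ and $r_\ell^2\le LJ(x)\le LN\varepsilon^2$.
\end{proof}

\section{Main Results}\label{sec:main}

Our guarantees rest on a preliminary result, which provides good candidates in distorted norms as well as in the Euclidean norm. The distortion $\kappa$ is needed for the induction.

\begin{prop}\label{prop}
Let $1\le\ell\le n-1$. Along a sequence of instances, let $0<\beta\le\gamma$ and $0<\kappa\le1$, and let $\nu$ be norms on $\C^{n-\ell+1}$ with $\|x\|\le\nu(x)\le\|x\|/\kappa$. If
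\[
 \delta=o\big(\kappa^{f_\ell}\beta^{f_{\ell+1}}\big),
\]
then the run reaches iteration $\ell$, and there is a safe candidate at that iteration with $\nu(x)=1$ and $\nu(\xi_i)=o(\beta)$. If $\kappa=1$, iteration $\ell$ is completed with $r_\ell=o(\beta)$.
\end{prop}

We can now give the quantitative form of the stabilisation theorem of \cite{HB}.

\begin{thm}\label{thm:up}
Let $n\ge3$. There are $c,C>0$, depending only on $\K$ and $L$, such that the following statements hold under \eqref{eq:stand}.
\begin{enumerate}[i)]
\item If $\delta\le c\gamma^{f_n}$, every run of Algorithm~\ref{alg} terminates successfully.
\item In that case $r_\ell\le C\delta^{1/f_{\ell+1}}$ for all $\ell<n$, and $\Delta\le C\delta^{1/f_{n-1}}$.
\item If $\delta\le c\,\epsilon_c^{3f_{n-1}}$, every run returns a closed loop that admits a CQLF.
\end{enumerate}
\end{thm}

The best radius in iii) is obtained for $\epsilon_c=\gamma/2$, and has order $\gamma^{3f_{n-1}}$. The main result of the paper is that all three exponents are optimal.

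\begin{thm}\label{thm:low}
Let $n\ge4$, $N\ge3$ and $L\ge1$. There are a compact set $\K$ of real controllable systems and constants $c,C>0$ with the following properties. In each of them, $\hat\Z\in\K$ is $\gamma$-SLASF, $\Z$ is real, and the conclusion holds for all tolerances allowed by \eqref{eq:stand}.
\begin{enumerate}[i)]
\item For every small enough $\gamma$ there are $\hat\Z,\Z$ with $\delta\le C\gamma^{f_n}$ for which every run terminates unsuccessfully.
\item For $\gamma=1/2$ there are $\hat\Z,\Z$ with arbitrarily small $\delta>0$ for which every run terminates successfully with $\Delta\ge c\,\delta^{1/f_{n-1}}$.
\item For every small enough $\gamma$ there are $\hat\Z,\Z$ with $\delta\le C\gamma^{3f_{n-1}}$ for which every execution of the first $n-2$ iterations extends to a successful run with $\rho(A_i^\CL)>1$ for some $i$.
\end{enumerate}
\end{thm}

Parts i) and ii) hold for exact global minimisation, for every way of breaking ties, and for arbitrarily small tolerances. They therefore cannot be avoided by using a better optimiser. Part iii) uses the freedom that Algorithm~\ref{alg} leaves at its last two iterations. It limits any guarantee that, like \cite[Theorem~3]{HB}, covers all outputs. A careful rule for those two iterations might improve the exponent $3f_{n-1}$, but by part i) not beyond $f_n$, which is at least half of it.

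The nominal system in Theorem~\ref{thm:low} varies within $\K$ as $\gamma$ or $\delta$ decreases. The theorem thus concerns uniform bounds, and ii) does not exclude a better rate at one fixed nominal system. Since $\K$ is compact, the examples involve neither large coefficients nor loss of controllability.

\section{Examples}\label{sec:ex}

We now construct the systems of Theorem~\ref{thm:low}. We describe three subsystems. Any further ones are copies of the first.

\subsection{A bidiagonal DTSS}

Define $\sigma_j=(\sigma_{1j},\sigma_{2j},\sigma_{3j})\in\R^3$, for $1\le j\le n-1$, by
\[
 \sigma_{n-1}=(1,-1,1),\quad \sigma_{n-2}=(1,1,1),\quad \sigma_{n-3}=(1,1,2),\quad \sigma_{n-4}=(1,2,1),
\]
and $\sigma_j=\sigma_{j+3}$ for $j\le n-5$. Any three consecutive $\sigma_j$ are linearly independent. For real parameters $\omega,\phi,a_1,\dots,a_{n-2}$, let $\hat B_i=B_i=e_n$ and
\begin{align*}
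 (\hat A_ix)_j&=-\omega x_j+\sigma_{ij}(a_jx_j-x_{j+1}),\qquad 1\le j\le n-2,\\
 (\hat A_ix)_{n-1}&=(-\omega+\phi\sigma_{i,n-3})x_{n-1}-\sigma_{i,n-1}x_n,\qquad (\hat A_ix)_n=0 .
\end{align*}
Put $p_{n-1}=\phi$ and $p_j=a_jp_{j+1}$. The data differ from the nominal system in one entry per subsystem:
\[
 A_i=\hat A_i-p_1\sigma_{i,n-3}\,e_{n-1}e_1^*,\qquad \delta=2|p_1| .
\]

Let $\eta>0$ be small and $0<\theta\le\eta^6$. The three parts of Theorem~\ref{thm:low} use the following values.
\begin{center}
\begin{tabular}{c|cccc}
 case & $\phi$ & $a_{n-2}$ & $\gamma$ & $\omega$\\ \hline
 i) & $-\theta$ & $-\theta$ & $\theta/4$ & $1-9\gamma$\\
 ii) & $\theta$ & $1/2$ & $1/2$ & $1-\gamma$\\
 iii) & $\theta$ & $1/2$ & $\eta\theta^{1/3}$ & $1-\gamma$
\end{tabular}
\end{center}
In all cases the remaining parameters are defined, in decreasing order of $j$, by
\begin{equation}\label{eq:a}
 a_{n-3}=\theta/\eta,\qquad a_j=p_{j+2}/\eta^2\quad(j\le n-4).
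\end{equation}
By induction, $0<a_j\le\theta/\eta^2\le\eta^4$ for $j\le n-3$, and $0<p_1\le\dots\le p_{n-2}\le\theta$. Also, $p_{n-2}=o(\gamma)$ as $\eta\to0$.

Each $\hat A_i$ is upper bidiagonal with diagonal entries in $[-1+\gamma,1-\gamma]$. Hence $\hat\Z$ is $\gamma$-SLASF, with $\hat K_i=0$. We take as $\K$ the set of all systems with input vectors $e_n$ and real upper bidiagonal matrices having superdiagonal entries $-\sigma_{ij}$ and diagonal entries in $[-1,1]$. This set is compact, and its members are controllable.

\subsection{The path taken by the algorithm}

Introduce coordinates $y=T_1x$ by
\[
 y_0=-x_1,\qquad y_j=a_jx_j-x_{j+1}\quad(1\le j\le n-2),\qquad y_{n-1}=-x_n .
\]
Both $T_1$ and its inverse are bounded. The sum $\sum_{k=1}^{n-2}p_{k+1}y_k$ telescopes to $p_1x_1-\phi x_{n-1}$. Subsystem $i$ of $\Z$ therefore becomes
\begin{equation}\label{eq:y}
\begin{aligned}
 y_0^+&=-\omega y_0-\sigma_{i1}y_1,\\
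 y_j^+&=(-\omega+\sigma_{ij}a_j)y_j-\sigma_{i,j+1}y_{j+1},\qquad 1\le j\le n-3,\\
 y_{n-2}^+&=(-\omega+a_{n-2})y_{n-2}-\sigma_{i,n-1}y_{n-1}+\sigma_{i,n-3}\textstyle\sum_{k=1}^{n-2}p_{k+1}y_k,\\
 y_{n-1}^+&=-u .
\end{aligned}
\end{equation}
Let $(Y_i^\ell,b^\ell)$ be the pair obtained from \eqref{eq:y} by deleting the states $y_0,\dots,y_{\ell-2}$. Below the diagonal, the first column of $Y_i^\ell$ is zero for $\ell=1$, and has the single nonzero entry $p_\ell\sigma_{i,n-3}$ for $2\le\ell\le n-2$. Define $\varepsilon_1=\varepsilon_2=0$ and, for $2\le\ell\le n-2$,
\begin{equation}\label{eq:eps}
 \varepsilon_{\ell+1}=\frac{p_\ell}{\max\{a_{\ell-1},|a_\ell|\}},\qquad\text{so that}\qquad p_\ell\le\varepsilon_{\ell+1}\le|p_{\ell+1}| .
\end{equation}
The next lemma says that the algorithm removes the coordinates $y_0,y_1,\dots$ in turn.

\begin{lemma}\label{lem:path}
Along any sequence of these examples with $\eta\to0$, every run completes iterations $1,\dots,n-2$, with $r_1=0$ and $r_\ell\lesssim p_\ell$. For $1\le\ell\le n-1$ there are matrices $T_\ell$ and gains $G_i^\ell$, with $T_\ell$, $T_\ell^{-1}$ and $G_i^\ell$ bounded, such that
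\begin{equation}\label{eq:track}
 T_\ell(A_i^\ell+B_i^\ell G_i^\ell)T_\ell^{-1}=Y_i^\ell+O(\varepsilon_\ell),\qquad
 T_\ell B_i^\ell=b^\ell+O(\varepsilon_\ell).
\end{equation}
\end{lemma}

Informally, the perturbation turns the $y_0$ axis into an exact common eigenvector, which the algorithm must take. At iteration $\ell$, the next axis has error of order $p_\ell=a_\ell p_{\ell+1}$, whereas leaving that axis causes an error of order at least $a_{\ell-1}|a_\ell|$. The algorithm stays on the path provided $|p_{\ell+1}|$ is small compared with $a_{\ell-1}$. Choice \eqref{eq:a} meets this condition with only a constant factor to spare. It gives $p_j=p_{j+1}p_{j+2}/\eta^2$ for $j\le n-4$, which is the source of the Fibonacci numbers.

\subsection{The data need no feedback}

Let $s=\gamma/4$ and $S=\mathrm{diag}(s,s^2,\dots,s^n)$. Then
\[
 \|S^{-1}A_iS\|\le1-\gamma+2s+\delta s^{2-n},
\]
which is less than $1$ if $\delta\le s^{n-1}$. For $n\ge5$ we have $3f_{n-1}\ge f_n>n-1$. Consequently, for small enough $\gamma$ in parts i) and iii) of Theorem~\ref{thm:low}, and small enough $\delta$ in part ii), the data admit a CQLF with $K_i=0$. In part i) the algorithm thus rejects a quadratically stable DTSS, and in part iii) it can destabilise one.

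\section{Conclusions}\label{sec:con}

We have made the robustness theorem of \cite{HB} quantitative. For $n\ge4$ and at least three subsystems, the resulting exponents are the best possible in bounds that are uniform over compact sets of controllable systems. They grow exponentially with the state dimension, at the rate of the golden ratio. A substantially better guarantee must therefore change how the vectors are selected, since minimising the present cost more accurately does not help.

Two questions remain open. Theorem~\ref{thm:up} also covers two subsystems, but our examples need three independent vectors $\sigma_j$, and we do not know the exact exponents for $N=2$. Nor do we know which stabilisation exponent between $f_n$ and $3f_{n-1}$ is achieved by the best rule for the last two iterations.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop}}

We use induction on $\ell$. The last assertion of the proposition follows from the preceding one and Lemma~\ref{lem:feas}. For $m<\ell$ and $0<\beta'\le\gamma$, the induction hypothesis gives
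\begin{equation}\label{eq:IH}
 \delta=o\big((\beta')^{f_{m+1}}\big)\quad\Longrightarrow\quad\text{iteration $m$ is completed and }r_m=o(\beta').
\end{equation}
Taking $\beta'=\beta$ shows that the run reaches iteration $\ell$ and that Lemma~\ref{lem:feas} applies.

Suppose that the required candidates do not exist. Then, along a subsequence, there is a constant $c_0>0$ such that every candidate $(y,u,\lambda)$ with $\max_i|\lambda_i|\le1-\gamma+c_0\gamma$ has $\max_i\nu(\xi_i)\ge c_0\beta\nu(y)$. Lemma~\ref{lem:feas}~i) gives $|u_i|\lesssim\|y\|+\|\xi_i\|$. Hence, uniformly over these candidates,
\begin{align}
 \max_i\nu\big((A_i^\ell-\lambda_iI)y+B_i^\ell u_i\big)&\gtrsim\beta\,(\nu(y)+\|u\|),\label{eq:B1}\\
 \max_i\big\|(A_i^\ell-\lambda_iI)y+B_i^\ell u_i\big\|&\gtrsim\kappa\beta\,(\|y\|+\|u\|).\label{eq:B2}
\end{align}
We shall derive a contradiction, passing to further subsequences when needed. The plan is to bound the earlier residuals, and then to rescale so that the nominal system nearly splits into a diagonal part and $\Z^\ell$.

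Choose $0<\alpha=o(\beta)$ such that still $\delta=o(\kappa^{f_\ell}\alpha^{f_{\ell+1}})$. Put $g_m=\kappa\alpha^{\ell-m}$ for $1\le m<\ell$. Statements about indices $m<1$ are to be ignored. We use the matrices $H_i$ and $V$ of Remark~\ref{rem:form}, and express candidates at iteration $m$ in the system obtained by deleting the first $m-1$ states of $(H_i,V^*B_i)$. This changes only their coordinates and their inputs $u$.

\begin{claim}\label{cl:early}
If $m\le\ell-3$, then $r_m=o(\alpha g_m)$. If $m\in\{\ell-2,\ell-1\}$, then $r_m=o(g_m)$.
\end{claim}

\begin{proof}
We have $f_{m+4}=3f_{m+1}+2f_m\ge4f_{m+1}$, and each further increase of the index adds at least $f_{m+1}$. So $f_{\ell+1}\ge(\ell-m+1)f_{m+1}$ for $m\le\ell-3$, and \eqref{eq:IH} applies with $\beta'=\alpha g_m$. For the other two values of $m$, the identity $f_{\ell+1}=f_m+(\ell-m)f_{m+1}$ gives
\begin{equation}\label{eq:fib}
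 \delta=o\big(\alpha^{f_m}g_m^{f_{m+1}}\big),
\end{equation}
and \eqref{eq:IH} applies with $\beta'=g_m$.
\end{proof}

\begin{claim}\label{cl:second}
Let $m\in\{\ell-2,\ell-1\}$, suppose that $r_m\ge\alpha g_m$, and put $t=r_m/g_m\in[\alpha,1]$. Then there is a safe candidate at iteration $m$ with $x=(x_1,x')$, $x_1=o(1)$ and $\|x'\|\asymp t$. Its errors are $o(g_m)$ in the first row and $o(r_m)$ in the other rows.
\end{claim}

\begin{proof}
By \eqref{eq:fib}, the induction hypothesis applies at iteration $m$ with $(\beta,\kappa)$ replaced by $(g_m,t)$ and with the norm $(|x_1|^2+\|x'\|^2/t^2)^{1/2}$. It gives a safe candidate of norm one with the stated errors, since $tg_m=r_m$.

Suppose that $|x_1|\gtrsim1$ along a subsequence. Changing each $\lambda_i$ by $o(g_m)$ then cancels the error in the first row. The candidate remains safe, and the other errors change by $o(g_m)\|x'\|=o(r_m)$. Lemma~\ref{lem:feas}~ii) now gives $r_m=o(r_m)$, which is impossible because $r_m>0$. Thus $x_1=o(1)$, and so $\|x'\|\asymp t$.
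\end{proof}

\begin{claim}\label{cl:last}
We have $r_{\ell-1}\le\kappa\alpha^2$.
\end{claim}

\begin{proof}
Otherwise Claim~\ref{cl:second} applies along a subsequence with $m=\ell-1$. The rows after the first give
\[
 (A_i^\ell-\lambda_iI)x'+B_i^\ell u_i=O(r_m|x_1|)+o(r_m)=o(t\kappa\alpha).
\]
Since $\|x'\|\asymp t$, this contradicts \eqref{eq:B2}.
\end{proof}

For $\ell\ge3$, let $h^i_{jk}$, $j,k\in\{1,2\}$, be the entries of the $2\times2$ block of $H_i$ in rows and columns $\ell-2,\ell-1$.

\begin{claim}\label{cl:shear}
Along a subsequence there are $t\in[\alpha,1]$ and a bounded $s\in\C$, independent of $i$, such that
\[
 r_{\ell-2}\le t\kappa\alpha^2,\qquad t\,h^i_{12}=s\,(h^i_{22}-h^i_{11})+O(\alpha).
\]
\end{claim}

\begin{proof}
If $r_{\ell-2}\le\kappa\alpha^3$ along a subsequence, take $t=\alpha$ and $s=0$. Otherwise apply Claim~\ref{cl:second} with $m=\ell-2$, and write $x'=(x_2,y)$. By Claim~\ref{cl:last}, the rows after the second give
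\[
 (A_i^\ell-\lambda_iI)y+B_i^\ell u_i=O(r_{\ell-2}+r_{\ell-1}|x_2|)=O(t\kappa\alpha^2).
\]
By \eqref{eq:B2}, $\|y\|+\|u\|=o(t\alpha)$, and hence $|x_2|\asymp t$. The second row gives $(h^i_{22}-\lambda_i)x_2=O(t\alpha)$, so $\lambda_i=h^i_{22}+O(\alpha)$. The first row then gives $(h^i_{11}-h^i_{22})x_1+h^i_{12}x_2=O(\alpha)$. Multiply by $t/x_2$ and take $s=tx_1/x_2$.
\end{proof}

We next adapt the diagonal scaling commonly used to construct a CQLF for triangular matrices \cite{Lib,MMK}. The system with pairs $(V^*(\hat A_i+\hat B_iK_i^{\ell-1})V,\,V^*\hat B_i)$ is $\gamma$-SLASF and differs from $(H_i,V^*B_i)$ by $O(\delta)$. For $m<\ell$, multiply its $m$-th coordinate by $d_m$, where
\[
 d_{\ell-1}=\alpha,\qquad d_m=t\alpha^{\ell-1-m}\quad(m\le\ell-2).
\]
Call these new coordinates $w\in\C^{\ell-1}$, call the remaining ones $y$, and use the norm $\|w\|+\nu(y)$. Since $f_{\ell+1}\ge\ell$, we have $\delta\le\kappa\alpha^\ell$. Together with Claims~\ref{cl:early}, \ref{cl:last} and \ref{cl:shear}, this gives $r_m+\delta\lesssim\kappa\alpha d_m$ for every $m<\ell$. The scaled system therefore has the following properties.
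\begin{itemize}
\item Below the diagonal, column $m<\ell$ has norm $O((r_m+\delta)/(\kappa d_m))=O(\alpha)$.
\item The map from $(y,u)$ to $y$ differs from that of $(A_i^\ell,B_i^\ell)$ by $O(\delta/\kappa)=O(\alpha)$.
\item The map from $(y,u)$ to $w$ is $O(\alpha)$, because $d_m\le\alpha$.
\item In the $w$ block, each entry above the diagonal is multiplied by at most $\alpha$, except entry $(\ell-2,\ell-1)$, which becomes $th^i_{12}+O(\delta)$.
\end{itemize}
By Claim~\ref{cl:shear}, subtracting $s$ times coordinate $\ell-1$ from coordinate $\ell-2$ reduces this last entry to $O(\alpha)$ for all $i$ at once. The other estimates persist because $s$ is bounded. We have obtained a $\gamma$-SLASF system whose subsystems act as
\begin{equation}\label{eq:split}
 (w,y,u_i)\longmapsto(D_iw,\ A_i^\ell y+B_i^\ell u_i)+O(\alpha)\big(\|w\|+\nu(y)+|u_i|\big),
\end{equation}
with $D_i$ diagonal.

Let $0=\mathcal V_0\subset\mathcal V_1\subset\dots\subset\mathcal V_n$ be a common invariant flag of a closed loop of \eqref{eq:split} whose diagonal entries $\lambda_{ij}$ satisfy $|\lambda_{ij}|\le1-\gamma$.

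\begin{claim}\label{cl:flag}
For $j=1,\dots,\ell$ there are $z^j=(w^j,y^j)\in\mathcal V_j\setminus\mathcal V_{j-1}$, with the $w^j$ mutually orthogonal, such that
\[
 \|w^j\|+\nu(y^j)=1,\qquad \nu(y^j)=o(1),\qquad (D_i-\lambda_{ij}I)w^j=O(\alpha).
\]
\end{claim}

\begin{proof}
Suppose that $z^k$ has been found for $k<j$. The $w^k$ are orthogonal and nonzero. By subtracting multiples of the $z^k$ and normalising, we can therefore choose $z^j\in\mathcal V_j\setminus\mathcal V_{j-1}$ of norm one with $w^j$ orthogonal to all of them. For suitable $u_i$, subsystem $i$ maps $(z^j,u_i)$ to $\lambda_{ij}z^j+\sum_{k<j}\tau_{ik}z^k$. Let $\tau=\max|\tau_{ik}|$, with $\tau=0$ if $j=1$.

The $y$ component of \eqref{eq:split} and inequality \eqref{eq:B1} give $\beta(\nu(y^j)+\|u\|)\lesssim\alpha(1+\|u\|)+o(\tau)$. Since $\alpha=o(\beta)$,
\begin{equation}\label{eq:yj}
 \beta(\nu(y^j)+\|u\|)\lesssim\alpha+o(\tau).
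\end{equation}
The $w$ component then gives
\begin{equation}\label{eq:wj}
 (D_i-\lambda_{ij}I)w^j=\sum_{k<j}\tau_{ik}w^k+O(\alpha)+o(\tau).
\end{equation}
As $D_i$ is diagonal, $\|(D_i-\lambda_{ik}I)^*w^k\|=\|(D_i-\lambda_{ik}I)w^k\|=O(\alpha)$. By orthogonality,
\[
 (w^k)^*(D_i-\lambda_{ij}I)w^j=(w^k)^*(D_i-\lambda_{ik}I)w^j=O(\alpha).
\]
Multiplying \eqref{eq:wj} by $(w^k)^*$, and using $\|w^k\|\to1$, we get $\tau=O(\alpha)+o(\tau)$. Hence $\tau=O(\alpha)$, and \eqref{eq:yj}--\eqref{eq:wj} give the required estimates.
\end{proof}

Claim~\ref{cl:flag} produces $\ell$ nonzero orthogonal vectors in $\C^{\ell-1}$. This contradiction proves the proposition, including the initial case $\ell=1$. \qed

\subsection{Proof of Theorem~\ref{thm:up}}

i), ii) We also prove that $\|K_i\|\le C$. If no constants work, then for each $k$ there is an instance with $\delta\le\gamma^{f_n}/k$ whose run is unsuccessful, or has some $\|K_i\|>k$, or has some $r_\ell>k\delta^{1/f_{\ell+1}}$. Proposition~\ref{prop}, with $\beta=\gamma$ and $\kappa=1$, shows that all iterations $\ell<n$ are completed with $r_\ell=o(\gamma)$. Lemma~\ref{lem:feas}~i) with $\ell=n$ then excludes the first two alternatives. So the third holds along a subsequence for a fixed $\ell$. Proposition~\ref{prop} with $\beta=r_\ell>0$ and $\kappa=1$ gives the contradiction $r_\ell=o(r_\ell)$. The bound on $\Delta$ follows after enlarging $C$, since we may assume $\delta\le1$.

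iii) We have
\[
 (n-m+1)f_{m+1}\le3f_{n-1},\qquad 1\le m\le n-2 .
\]
Indeed, equality holds at $m=n-2$. Lowering $m$ by one multiplies the first factor by at most $4/3$ and divides the second by at least $3/2$.

Let $s=c_1\epsilon_c$, $S=\mathrm{diag}(s,\dots,s^n)$ and $\delta\le s^{3f_{n-1}}$. For small $c_1$, parts i) and ii) apply because $3f_{n-1}\ge f_n$, and they give $r_m\le Cs^{n-m+1}$. Conjugating $U^*A_i^\CL U$ by $S$ multiplies entry $(j,m)$ by $s^{m-j}$. Since the gains are bounded, every off-diagonal entry of $S^{-1}U^*A_i^\CL US$ is at most a constant times $s$. The diagonal entries have modulus at most $1-\epsilon_c$. For small enough $c_1$ all these matrices have norm less than one, and $\|S^{-1}U^*x\|^2$ is a CQLF. \qed

\subsection{Proof of Lemma~\ref{lem:path}}

Equation \eqref{eq:track} holds for $\ell=1$ with $G_i^1=0$. For the candidate associated with $v^\ell$, put $\mu=(\lambda_1+\omega,\lambda_2+\omega,\lambda_3+\omega)$. We show by induction that $T_\ell v^\ell$ lies within $O(\varepsilon_{\ell+1})$ of the first coordinate axis, and then deduce \eqref{eq:track} for $\ell+1$.

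\paragraph*{The first iteration}
The $y_0$ axis is an exact common eigenvector with eigenvalue $-\omega$. By Lemma~\ref{lem:feas}, $r_1=0$. Hence $x=v^1$ and $y=T_1x$ satisfy
\[
 y_j\sigma_j=x_j\mu\quad(1\le j\le n-2),\qquad
 y_{n-1}\sigma_{n-1}+(\phi x_{n-1}-p_1x_1)\sigma_{n-3}=x_{n-1}\mu .
\]
If $x_1=0$, these equations force $x=0$. Rescale so that $x_1=1$. Then $\mu=y_1\sigma_1$ and $y_2\sigma_2=x_2y_1\sigma_1$, so $x_2y_1=0$. If $x_2=0$, then $x_3=\dots=x_{n-1}=0$ and $y_{n-1}\sigma_{n-1}=p_1\sigma_{n-3}$, which contradicts linear independence. Thus $y_1=0$ and $\mu=0$. It follows that $y_1=\dots=y_{n-1}=0$, so $T_1v^1$ lies exactly on the first axis.

\paragraph*{Iterations $2\le\ell\le n-2$}
Assume \eqref{eq:track} for $\ell$. By \eqref{eq:eps}, $\varepsilon_\ell\le p_\ell$. The vector $T_\ell^{-1}e_1$ thus gives a safe candidate, with eigenvalues $-\omega+\sigma_{i,\ell-1}a_{\ell-1}$ and errors $O(p_\ell)=o(\gamma)$. By Lemma~\ref{lem:feas}, the iteration is completed and
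\[
 R_\ell:=r_\ell+\varepsilon_\ell\lesssim p_\ell .
\]

The inputs of the chosen candidate are bounded. So $T_\ell v^\ell$ satisfies all rows but the last of the eigenvector equation for $Y_i^\ell$, up to $O(R_\ell)$. The superdiagonal entries have modulus at least one, so these rows bound each coordinate in terms of the preceding ones and $R_\ell$. The first coordinate is consequently bounded away from zero, and we may rescale the vector to $(1,z,z',\dots)$. The first two rows read
\begin{align}
 \mu&=a_{\ell-1}\sigma_{\ell-1}-z\sigma_\ell+O(R_\ell),\label{eq:mu}\\
 z\mu&=a_\ell z\sigma_\ell-z'\sigma_{\ell+1}+\psi\sigma_{\ell-1}+O(R_\ell),\notag
\end{align}
where $\psi=0$ for $\ell<n-2$ and $\psi=p_{n-2}+\phi z$ for $\ell=n-2$. Eliminating $\mu$, and using the independence of $\sigma_{\ell-1},\sigma_\ell,\sigma_{\ell+1}$, gives
\begin{equation}\label{eq:pin}
 a_{\ell-1}z-\psi=O(R_\ell),\qquad z(z+a_\ell)=O(R_\ell),\qquad z'=O(R_\ell).
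\end{equation}
Since $|\phi|=\eta a_{n-3}$, the first relation yields $z=O(p_\ell/a_{\ell-1})$ for every $\ell$. By \eqref{eq:a}, $|p_{\ell+1}|\le\eta a_{\ell-1}$, so $z=O(\eta|a_\ell|)$. The second relation then yields $z=O(p_\ell/|a_\ell|)$. Hence $z=O(\varepsilon_{\ell+1})$. The remaining rows, in which the first coordinate has coefficient $O(p_\ell)$, show in turn that all later coordinates are $O(\varepsilon_{\ell+1})$.

\paragraph*{The reduction}
Let $1\le\ell\le n-2$, let $\Pi$ delete the first coordinate, and put $T_{\ell+1}=\Pi T_\ell U_{\ell+1}$. Since $\Pi T_\ell v^\ell=O(\varepsilon_{\ell+1})$,
\begin{equation}\label{eq:T}
 \Pi T_\ell=T_{\ell+1}U_{\ell+1}^*+O(\varepsilon_{\ell+1}).
\end{equation}
The left-hand side has a bounded right inverse, so $T_{\ell+1}^{-1}$ exists and is bounded. We also have $\varepsilon_\ell\le\varepsilon_{\ell+1}$, $\Pi b^\ell=b^{\ell+1}$ and $\Pi Y_i^\ell=Y_i^{\ell+1}\Pi+O(\varepsilon_{\ell+1})$. With $G_i^{\ell+1}=(G_i^\ell-F_i^\ell)U_{\ell+1}$, it follows that
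\begin{align*}
 T_{\ell+1}(A_i^{\ell+1}+B_i^{\ell+1}G_i^{\ell+1})
 &=\Pi T_\ell(A_i^\ell+B_i^\ell G_i^\ell)U_{\ell+1}+O(\varepsilon_{\ell+1})
 =Y_i^{\ell+1}T_{\ell+1}+O(\varepsilon_{\ell+1}),\\
 T_{\ell+1}B_i^{\ell+1}&=b^{\ell+1}+O(\varepsilon_{\ell+1}).
\end{align*}
This is \eqref{eq:track} for $\ell+1$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

We first consider arbitrary sequences of examples, tolerances and runs with $\eta\to0$. The parameter $\eta$ is fixed at the end.

\subsubsection{Case i): unsuccessful termination}

Here $\varepsilon_{n-1}=\eta\theta=o(\gamma)$. Suppose that iteration $n-1$ is completed along a subsequence. Then $r_{n-1}=0$. Rescale $T_{n-1}v^{n-1}$ to $(1,z)$, as above. By \eqref{eq:y} and \eqref{eq:track}, the assigned eigenvalues are
\[
 \lambda_i=-\omega-\theta-\theta\sigma_{i,n-3}-z\sigma_{i,n-1}+o(\gamma).
\]
The terms in $z$ cancel between subsystems $2$ and $3$, so
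\[
 \tfrac12(\lambda_2+\lambda_3)=-\omega-\tfrac52\theta+o(\gamma)=-1-\gamma+o(\gamma).
\]
This contradicts $|\lambda_i|<1$. Hence $\Sb=\emptyset$ at iteration $n-1$.

\subsubsection{Cases ii) and iii): the last residual}

We show that
\begin{equation}\label{eq:rlast}
 r_{n-2}\asymp\theta .
\end{equation}
The upper bound is in Lemma~\ref{lem:path}. We have $\varepsilon_{n-2}=0$ for $n=4$, and $\varepsilon_{n-2}\le p_{n-3}/a_{n-4}=\eta\theta$ for $n\ge5$. If $r_{n-2}=o(\theta)$ along a subsequence, then $R_{n-2}=o(\theta)$. The first relation in \eqref{eq:pin} becomes $(\theta/\eta-\theta)z=\theta/2+o(\theta)$, so $|z|\asymp\eta$. The second then gives $\eta\asymp|z(z+\frac12)|=o(\theta)$, which contradicts $\theta\le\eta^6$.

\subsubsection{Case iii): an unstable output}

By \eqref{eq:rlast}, some subsystem $i\le3$ has an error of norm $\asymp\theta$ at iteration $n-2$. At iteration $n-1$, the vector $T_{n-1}^{-1}(1,\sigma_{i,n-1}/2)$ gives a candidate with errors $O(\theta)=o(\gamma)$ and eigenvalues
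\[
 \lambda_k=-\omega+\tfrac12(1-\sigma_{i,n-1}\sigma_{k,n-1})\in\{-1+\gamma,\ \gamma\}.
\]
By Lemma~\ref{lem:feas} its normalisation is feasible, and hence is a minimiser. Choose it as $v^{n-1}$. The eigenvalue assigned to subsystem $i$ is then $-\omega+O(\theta)$. At iteration $n$, assign the eigenvalue $-\omega$.

Let $X=U^*A_i^\CL U+\omega I$, which is bounded. By \eqref{eq:mu} and the choices just made, its diagonal entries are $O(\theta/\eta^2)$. Below the diagonal, the entries are $O(p_{n-3})=o(\theta)$ in the first $n-3$ columns, $O(\theta)$ in column $n-2$, and zero in column $n-1$. From $\theta\le\eta^6$ and $\gamma=\eta\theta^{1/3}$ we have
\[
 \theta/\eta^2\le\gamma,\qquad (\theta/\eta^2)^2=o(\theta),\qquad \theta\le\gamma^2,\qquad \gamma^3=o(\theta).
\]
Every term in the trace of a power of $X$ has a factor on or below the diagonal, and terms with two such factors are $o(\theta)$. A term of $\tr X^3$ with only one such factor is a product $X_{jk}X_{km}X_{mj}$ with $j<k<m$. Therefore
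\begin{equation}\label{eq:tr}
 \tr X=O(\gamma),\qquad \tr X^2=O(\gamma^2),\qquad
 \tr X^3=3X_{n-2,n-1}X_{n-1,n}X_{n,n-2}+o(\theta).
\end{equation}

\begin{claim}\label{cl:trace}
We have $|\tr X^3|\asymp\theta$.
\end{claim}

\begin{proof}
Let $b=U^*e_n$. Every limit point of $(X,b)$ is a controllable pair whose matrix is strictly upper triangular. That matrix has rank $n-1$, so its superdiagonal entries are nonzero. Hence $|X_{n-2,n-1}X_{n-1,n}|\asymp1$.

The vector $(X_{n-1,n-2},X_{n,n-2})$ has norm $\asymp\theta$. As the least-squares error of iteration $n-2$, it is orthogonal to $(b_{n-1},b_n)$. Thus $|X_{n,n-2}|\asymp\theta$, provided $|b_{n-1}|\gtrsim1$.

To check this, iterate \eqref{eq:T} to get $T_{n-1}Q_{n-1}^*x=(y_{n-2},y_{n-1})+o(1)$ for unit $x$ and $y=T_1x$. Take $x=Q_{n-1}v^{n-1}$. By our choice of $v^{n-1}$, the second coordinate on the left is bounded away from zero. Finally, $|y_{n-1}|=|x_n|=|b_{n-1}|$.
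\end{proof}

Suppose that $\rho(A_i^\CL)\le1$ along a subsequence. Then the eigenvalues $\zeta_k$ of $X$ satisfy $\Re\zeta_k\ge-\gamma$. Their sum is $O(\gamma)$ by \eqref{eq:tr}, so each $\Re\zeta_k$ is $O(\gamma)$. Also,
\[
 \sum_k(\Im\zeta_k)^2=\sum_k(\Re\zeta_k)^2-\Re\,\tr X^2=O(\gamma^2).
\]
Hence $\tr X^3=O(\gamma^3)=o(\theta)$, which contradicts Claim~\ref{cl:trace}. Thus $\rho(A_i^\CL)>1$.

\subsubsection{The size of the perturbation}

The conclusions above hold along every sequence with $\eta\to0$. Hence there are $\eta_0,c_0>0$ such that they hold for $\eta=\eta_0$, for all $\theta\le\eta_0^6$, all allowed tolerances and all runs, with $r_{n-2}\ge c_0\theta$ in place of \eqref{eq:rlast}. Otherwise, counterexamples with $\eta=c_0=1/k$ would form a sequence violating them.

Fix $\eta=\eta_0$ and let $\theta\to0$. By \eqref{eq:a}, $p_j$ is a constant multiple of $p_{j+1}|p_{j+2}|$ for $j\le n-3$.

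In case i), $|p_{n-1}|=\theta^{f_2}$ and $p_{n-2}=\theta^{f_3}$. Therefore $\delta=2p_1\asymp\theta^{f_n}\asymp\gamma^{f_n}$, which proves part i).

In the other two cases, $p_{n-1}=\theta^{f_1}$ and $p_{n-2}=\theta^{f_2}/2$, so $\delta\asymp\theta^{f_{n-1}}$. In case ii), Theorem~\ref{thm:up} shows that every run is successful for small $\theta$, and $\Delta\ge c_0\theta\asymp\delta^{1/f_{n-1}}$. In case iii), $\theta\asymp\gamma^3$ and hence $\delta\asymp\gamma^{3f_{n-1}}$. \qed

\begin{thebibliography}{99}

\bibitem{Lib}
D.~Liberzon, \emph{Switching in Systems and Control}. Birkh\"auser, 2003.

\bibitem{MMK}
Y.~Mori, T.~Mori and Y.~Kuroe, ``A solution to the common Lyapunov function problem for continuous-time systems,'' in \emph{Proc. 36th IEEE Conf. on Decision and Control}, 1997, pp.~3530--3531.

\bibitem{HBF}
H.~Haimovich, J.~H. Braslavsky and F.~E. Felicioni, ``Feedback stabilisation of switching discrete-time systems via Lie-algebraic techniques,'' \emph{IEEE Trans. on Automatic Control}, vol.~56, no.~5, pp.~1129--1135, 2011.

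\bibitem{HB}
H.~Haimovich and J.~H. Braslavsky, ``Feedback stabilisation of switched systems via iterative approximate eigenvector assignment,'' arXiv:1009.2032, 2010. Shorter version in \emph{Proc. 49th IEEE Conf. on Decision and Control}, 2010, pp.~1269--1274.

\bibitem{HB13}
H.~Haimovich and J.~H. Braslavsky, ``Sufficient conditions for the genericity of feedback stabilisability of switching systems via Lie-algebraic solvability,'' arXiv:1109.3070, 2011.

\bibitem{H16}
H.~Haimovich, ``Simultaneous triangularization of switching linear systems: arbitrary eigenvalue assignment and genericity,'' \emph{IEEE Trans. on Automatic Control}, vol.~61, no.~9, pp.~2572--2578, 2016.

\bibitem{Hon}
M.~C. Honecker, H.~Gernandt, K.~Wulff, C.~Trunk and J.~Reger, ``Feedback rectifiable pairs and stabilization of switched linear systems,'' arXiv:2308.10591, 2023.

\bibitem{Ger}
H.~Gernandt, P.~Schmitz, M.~C. Honecker and K.~Worthmann, ``Data informativity for robust feedback rectification of switched linear systems,'' arXiv:2611.27278, 2026.

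\bibitem{CV}
N.~Colombo and N.~Vlassis, ``Approximate joint matrix triangularization,'' arXiv:1607.00514, 2016.

\bibitem{LLY}
B.~Li, J.~Lu and Z.~Yu, ``Vector-wise joint diagonalization of almost commuting matrices,'' arXiv:2205.15519, 2022.

\bibitem{EM}
A.~Edelman and Y.~Ma, ``Staircase failures explained by orthogonal versal forms,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~21, no.~3, pp.~1004--1025, 2000.

\end{thebibliography}

\end{document}
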